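\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\X}{\tilde{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{A transport Bernstein--von Mises theorem for the support vector
machine likelihood and other Lipschitz losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalizing the exponentiated hinge loss of the support vector machine (SVM)
gives a binary-response model whose log-likelihood is neither concave nor
differentiable. We study its posterior with $p$ parameters and $n\ge Cp$
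observations. We assume that the model is correct with a bounded parameter,
that the covariates are sub-Gaussian and non-degenerate, and that the true
linear predictor is not concentrated near $\pm1$. With high probability, the
standardized posterior is then within total variation $1/n$ of the image of a
standard normal law under a map that differs from the identity by a
$(p/n)^{c}$-Lipschitz function. We deduce a Poincar\'e inequality whose
constant is sharp as $p/n\to0$, polynomial mixing of random-walk Metropolis
from a data-independent start, and, as $p/n\to0$, correct coverage for all but
a vanishing fraction of the coefficient credible intervals. The normal
approximation extends to every Lipschitz loss of a linear predictor that
satisfies an identification condition and mean-square regularity conditions at
the true parameter. It needs $n\ge Cp$ if the derivative of the loss has
bounded variation, and otherwise $n\ge Cp(\log n)^{C}$ and a bounded parameter
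space.
\end{abstract}

\section{Introduction}

Let $Z_{i}=(X_{i},Y_{i})$, $i\in[n]=\{1,\dots,n\}$, be independent copies of a
pair $(X,Y)$ of covariates $X\in\R^{d}$ and a response $Y$. Write
$\X=(1,X^{\top})^{\top}$ and $p=d+1$. When $Y\in\{-1,1\}$, the support vector
machine (SVM) of \citet{CV} fits a linear predictor $t=\X^{\top}\theta$ through
the hinge loss $[1-Yt]_{+}$. Probabilistic readings of this loss were given by
\citet{So}, \citet{MGG} and \citet{PS}. Its exponential becomes a likelihood
only after normalization, which gives
\begin{equation}
\Pr(Y=y\mid X)=\frac{\exp(-[1-yt]_{+})}{\exp(-[1-t]_{+})+\exp(-[1+t]_{+})}.
\label{eq:model}
\end{equation}

The denominator is usually discarded, because it destroys concavity.
\citet{NF} retained it. For fixed $p$, they studied the consistency of local
likelihood maximizers and, assuming three derivatives, their asymptotic
normality. They fitted the model by a quasi-Newton method with no global
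guarantee. Their work raises two questions. Can inference under
(\ref{eq:model}) provably be computed, and is it approximately normal in spite
of the kinks at $t=\pm1$?

We answer both questions for the posterior distribution, and we allow $p$ to
grow with $n$. For a loss $l$, a convex set $\T\subseteq\R^{p}$ and a prior
precision matrix $P\succeq0$ of norm $O(p)$, let
\begin{equation}
\Pi(\mathrm{d}\theta)\propto\exp\Big\{-\sum_{i=1}^{n}l(\X_{i}^{\top}\theta,Y_{i})
-\tfrac{1}{2}\theta^{\top}P\theta\Big\}\dd\theta,\qquad\theta\in\T.
\label{eq:post}
\end{equation}
This includes the flat prior and the ridge penalty of the SVM. Our
assumptions are A1--A5 of Section \ref{sec:ass}. They ask for non-degenerate
sub-Gaussian covariates, a Lipschitz loss, mean-square regularity of some order
$\gamma>0$ at a bounded true parameter $\theta_{0}$, and a population risk that
increases along rays from $\theta_{0}$. Let $A$ be the curvature of that risk
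at $\theta_{0}$, and let $\varepsilon_{n}=(p/n)^{\gamma/100}$. Our main result,
Theorem \ref{thm:main}, states that with probability at least $1-C/n$,
\[
\sqrt{n}A^{1/2}(\theta-\theta_{0})\ \approx\ \Gamma(N),\qquad
N\sim\mathrm{N}(0,I_{p}),\qquad
\mathrm{Lip}(\Gamma-\mathrm{id})\le\varepsilon_{n},
\]
where $\theta\sim\Pi$ and the two laws are within $1/n$ in total variation.
This requires only $n\ge Cp$ when the derivative of $l$ has bounded variation,
as it does for (\ref{eq:model}). For other Lipschitz losses it requires a
bounded $\T$ and $n\ge Cp(\log n)^{C}$.

The approximation controls the geometry of the whole posterior. Theorem
\ref{thm:iso} gives an isoperimetric inequality and an asymptotically sharp
Poincar\'e inequality for $\Pi$ itself. Theorem \ref{thm:rwm} shows that
random-walk Metropolis samples $\Pi$ in polynomial time with no pilot
estimate, when $\T$ is $\R^{p}$ or a ball. For a correctly specified model
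(\ref{eq:model}), Theorem \ref{thm:svm} verifies the assumptions under a margin
condition, and shows that the coverage error of credible intervals, averaged
over the coefficients, vanishes whenever $p/n\to0$. The order of the condition
$n\ge Cp$ is optimal, since for $n<p$ the flat prior on $\R^{p}$ gives an
improper posterior.

The closest earlier results are those of \citet{BC} and \citet{TY}, who bound
mixing times from a warm start for non-smooth and non-concave criteria such as
those of \citet{CH}. Their polynomial bounds rest on a uniform quadratic
approximation of the log-density, with bounded error, over the bulk of the
posterior. This confines $p$ to a fractional power of $n$ that depends on the
smoothness of the loss. Heuristically, for (\ref{eq:model}) about $\sqrt{np}$
observations cross a kink between two posterior draws, and each contributes a
centered term of size $\sqrt{p/n}$, so no such approximation is expected beyond
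$p\approx n^{1/3}$. For smooth likelihoods, \citet{Ka} obtains normal
approximation in total variation when $p^{2}/n\to0$, and \citet{NW}, \citet{Al}
and \citet{WCC} obtain sampling guarantees from local curvature and a suitable
initialization. Uniform convergence of the empirical Hessian \citep{MBM} is
unavailable here, because that Hessian is a signed measure with negative
singular parts. See \citet{WDJ} for the failure of benign population landscapes
to carry over to non-smooth empirical risks.

We construct $\Gamma$ by the heat flow of \citet{KM}, controlled through
covariances of tilted measures as in \citet{MS}. \citet{FMS} treated
log-Lipschitz perturbations of the normal law in this way, but their bound is
exponential in the Lipschitz constant, which in our setting may be of order
$\sqrt{p}$. The new step is a bound on the Hessian of a sum of rough ridge
functions, regarded as a quadratic form on vector fields. Writing a singular
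potential as a divergence is classical for Schr\"odinger operators \citep{MV},
and splitting a vector into its spread and peaked coordinates is familiar from
random matrix theory \citep{ALPT}. We combine these devices with a Hardy
inequality whose constant is governed by the very form that is being bounded,
so that the estimate closes on itself.

Section 2 contains this deterministic argument. Section 3 applies it to the
posterior, and Section 4 treats computation. Two applications follow in Section
5, and Section 6 discusses limitations.

\section{Ridge perturbations of the normal distribution}

\subsection{Curvature}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{F}$ for
the Frobenius norm, $\B(r)$ for the ball of radius $r$ about the origin, and
$\cl_{c}(z)$ for the point of $[-c,c]$ nearest to $z$. In this section, $C$
denotes absolute constants.

Let $e_{1},\dots,e_{n}\in\R^{p}$ be unit vectors, and let
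$R(u)=\sum_{i}r_{i}(e_{i}^{\top}u)$, where each $r_{i}$ is Lipschitz and
$r_{i}(0)=0$. Let $Q$ have a Lipschitz gradient, with $Q(0)=0$ and
$\nabla Q(0)=0$. Fix $\rho\ge\sqrt{p}$, $\tau>0$, $B\ge1$ and
$\epsilon\in(0,1)$. Abbreviate $r_{i}'=r_{i}'(e_{i}^{\top}u)$ and
$\bar{v}_{i}=\cl_{2\tau}(e_{i}^{\top}v)$. We suppose that, for almost every
$u\in\B(5\rho)$ and every unit vector $v$,
\begin{gather}
\Big\|\sum_{i:|e_{i}^{\top}v|>\tau}e_{i}e_{i}^{\top}\Big\|\le B,\qquad
\max_{i}|r_{i}'|\le\frac{\epsilon}{B},\qquad\|\nabla^{2}Q(u)\|\le\epsilon,
\label{eq:R1}\\
\Big\|\sum_{i}r_{i}'e_{i}\Big\|\le\epsilon\rho,\qquad
\Big\|\sum_{i}r_{i}'\bar{v}_{i}e_{i}e_{i}^{\top}\Big\|_{F}\le\epsilon,\qquad
\Big\|\sum_{i}r_{i}'\bar{v}_{i}^{2}e_{i}\Big\|\le\frac{\epsilon}{\rho}.
\label{eq:R2}
\end{gather}
No second derivative of any $r_{i}$ appears in these conditions.

Take a smooth $\chi:\R^{p}\to[0,1]$ that equals one on $\B(3\rho)$, vanishes
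outside $\B(4\rho)$, and has $\|\nabla\chi\|\le C/\rho$ and
$\|\nabla^{2}\chi\|\le C/\rho^{2}$. Put $\Psi=\chi\cdot(Q+R)$. For
$\lambda\ge1$ and $y\in\R^{p}$, let $\nu=\nu_{\lambda,y}$ be the probability
measure with density proportional to $e^{-W}$, where
$W(u)=\lambda\|u-y\|^{2}/2+\Psi(u)$. Our aim is to show that $\nu$ has
covariance close to $I/\lambda$.

On $\B(5\rho)$ we have $|Q+R|\le C\epsilon\rho^{2}$ and
$\|\nabla(Q+R)\|\le C\epsilon\rho$. Convolving $Q$ and $R$ with a mollifier of
small support preserves the ridge form of $R$. By convexity of norms, it also
preserves these two bounds and (\ref{eq:R1})--(\ref{eq:R2}) on $\B(4\rho)$. The
resulting functions $\Psi$ converge uniformly, so the covariances converge. We
may therefore take $Q$ and the $r_{i}$ to be smooth. The product rule gives
\begin{equation}
\|\nabla\Psi\|\le C\epsilon\rho,\qquad
\|\nabla^{2}\Psi-\chi\nabla^{2}R\|\le C\epsilon.\label{eq:Psi}
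\end{equation}

For a Lipschitz function or vector field $w$, define
$\En(w)=\int(\|\nabla w\|_{F}^{2}+\lambda\|w\|^{2})\dd\nu$. Let $D$ be the
least constant such that
\begin{equation}
\Big|\int w^{\top}\nabla^{2}\Psi\,w\dd\nu\Big|\le D\,\En(w)\label{eq:D}
\end{equation}
for all Lipschitz $w:\R^{p}\to\R^{p}$. It is finite because $\Psi$ is smooth
with compact support. The Gaussian tails of $\nu$ justify every integration by
parts below.

We first derive two Hardy inequalities. Let $g$ be a Lipschitz function, and
write $\partial_{i}=e_{i}^{\top}\nabla$. From
\[
\int g^{2}(\partial_{i}W)^{2}\dd\nu
=\int\big(2g\,\partial_{i}g\,\partial_{i}W+g^{2}\partial_{i}^{2}W\big)\dd\nu
\]
and from (\ref{eq:D}) with $w=ge_{i}$, we obtain
\[
\int g^{2}(\partial_{i}W)^{2}\dd\nu
\le\int\big(4(\partial_{i}g)^{2}+2g^{2}\partial_{i}^{2}W\big)\dd\nu
\le(4+2D)\En(g).
\]
Similarly, with $h=\lambda(u-y)$,
\[
\int g^{2}h^{\top}\nabla W\dd\nu=\int(\lambda pg^{2}+2gh^{\top}\nabla g)\dd\nu.
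\]
Here $h^{\top}\nabla W\ge\frac{3}{4}\|h\|^{2}-C\rho^{2}$ by (\ref{eq:Psi}), and
$2gh^{\top}\nabla g\le\frac{1}{4}g^{2}\|h\|^{2}+4\|\nabla g\|^{2}$. Since
$p\le\rho^{2}$, it follows that
$\int g^{2}\|\nabla W\|^{2}\dd\nu\le C\rho^{2}\En(g)$. Using
$\int g^{2}\dd\nu\le\En(g)/\lambda$ and the Cauchy--Schwarz inequality, we
conclude that
\begin{equation}
\int g^{2}|\partial_{i}W|\dd\nu\le\sqrt{\frac{4+2D}{\lambda}}\,\En(g),\qquad
\int g^{2}\|\nabla W\|\dd\nu\le\frac{C\rho}{\sqrt{\lambda}}\,\En(g).
\label{eq:Hardy}
\end{equation}

Now fix a Lipschitz vector field $w$. Put $w_{i}=e_{i}^{\top}w$ and
$\Xi=\chi\nabla W-\nabla\chi$. Integrating the $i$th summand by parts in its
own direction $e_{i}$ gives
\begin{equation}
\int\chi\,w^{\top}\nabla^{2}R\,w\dd\nu
=\sum_{i}\int r_{i}'\big\{w_{i}^{2}\,e_{i}^{\top}\Xi
-2\chi w_{i}\,e_{i}^{\top}(\nabla w)e_{i}\big\}\dd\nu.\label{eq:ibp}
\end{equation}
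Replace the factors $w_{i}^{2}$ and $w_{i}$ on the right by $\bar{w}_{i}^{2}$
and $\bar{w}_{i}$, where $\bar{w}_{i}=\cl_{2\tau\|w\|}(w_{i})$. Apply
(\ref{eq:R2}) pointwise with $v=w/\|w\|$, and then the second inequality of
(\ref{eq:Hardy}) with $g=\|w\|$. The resulting expression has absolute value at
most
\begin{equation}
\int\Big(\frac{\epsilon}{\rho}\|w\|^{2}\|\Xi\|
+2\epsilon\|w\|\|\nabla w\|_{F}\Big)\dd\nu
\le\frac{C\epsilon}{\sqrt{\lambda}}\,\En(w).\label{eq:flat}
\end{equation}

To bound the error of this replacement, let $g_{i}=[|w_{i}|-\tau\|w\|]_{+}$ and
$S=S(u)=\{i:g_{i}(u)>0\}$. Then $|w_{i}-\bar{w}_{i}|\le g_{i}$ and
$|w_{i}^{2}-\bar{w}_{i}^{2}|\le4g_{i}^{2}$. The first condition of
(\ref{eq:R1}) gives
\[
\tau^{2}|S|\le B,\qquad\sum_{i}g_{i}^{2}\le B\|w\|^{2},\qquad
\sum_{i\in S}\|\nabla w_{i}\|^{2}\le B\|\nabla w\|_{F}^{2}.
\]
Each $g_{i}$ is Lipschitz, and $\nabla g_{i}=0$ almost everywhere on
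$\{g_{i}=0\}$. Hence
\[
\sum_{i}\|\nabla g_{i}\|^{2}
\le2\sum_{i\in S}\big(\|\nabla w_{i}\|^{2}+\tau^{2}\|\nabla w\|_{F}^{2}\big)
\le4B\|\nabla w\|_{F}^{2}
\]
almost everywhere, and $\sum_{i}\En(g_{i})\le4B\,\En(w)$. By the first
inequality of (\ref{eq:Hardy}), the error is at most
\begin{equation}
\frac{\epsilon}{B}\sum_{i}\int\big\{4g_{i}^{2}(|\partial_{i}W|+C)
+2g_{i}\|\nabla w_{i}\|\big\}\dd\nu
\le C\epsilon\sqrt{\frac{1+D}{\lambda}}\,\En(w).\label{eq:peak}
\end{equation}
Together, (\ref{eq:Psi}) and (\ref{eq:ibp})--(\ref{eq:peak}) show that
$D\le C\epsilon\lambda^{-1/2}(1+D)$. Since $D$ is finite, we have
$D\le C\epsilon\lambda^{-1/2}\le1/2$ once $\epsilon$ is small enough.

Let $\mathcal{L}=\Delta-\nabla W^{\top}\nabla$. For smooth $f$ with compact
support, Bochner's identity and (\ref{eq:D}) give
\[
\int(\mathcal{L}f)^{2}\dd\nu
=\En(\nabla f)+\int\nabla f^{\top}\nabla^{2}\Psi\,\nabla f\dd\nu
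\ge(1-D)\lambda\int\|\nabla f\|^{2}\dd\nu.
\]
This inequality is equivalent to the Poincar\'e inequality for $\nu$ with
constant $1/\{(1-D)\lambda\}$ \citep[Sec.~4.8]{BGL}. So
$\mathrm{Var}_{\nu}(v^{\top}u)\le1/\{(1-D)\lambda\}$ for each unit vector $v$.
In the other direction, $\mathrm{Cov}_{\nu}(v^{\top}u,v^{\top}\nabla W)=1$,
while (\ref{eq:D}) with $w\equiv v$ gives
\[
\int(v^{\top}\nabla W)^{2}\dd\nu=\int v^{\top}\nabla^{2}W\,v\dd\nu\le(1+D)\lambda.
\]
Thus $\mathrm{Var}_{\nu}(v^{\top}u)\ge1/\{(1+D)\lambda\}$, and we have proved
the following.

\begin{prop}\label{prop:cov}
There is an absolute $\epsilon_{0}>0$ such that, if (\ref{eq:R1}) and
(\ref{eq:R2}) hold with $\epsilon\le\epsilon_{0}$, then
$\|\lambda\,\mathrm{Cov}(\nu_{\lambda,y})-I\|\le C\epsilon/\sqrt{\lambda}$ for
all $\lambda\ge1$ and $y\in\R^{p}$.
\end{prop}

\subsection{Transport}

For $b\in\R^{p}$, let $\mu$ have density proportional to
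$\exp\{-b^{\top}u-\|u\|^{2}/2-\Psi(u)\}$. Proposition \ref{prop:cov} covers
every $y$, so its conclusion also holds for translates of $\Psi$. After a
translation, we may thus suppose that $b=0$. Then $\mu$ has a density $f$ with
respect to $\mathrm{N}(0,I)$, and $\log f$ is bounded and Lipschitz.

Let $f_{t}(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}N)$ and $v_{t}=-\nabla\log f_{t}$.
We have $\|v_{t}\|\le e^{-t}\mathrm{Lip}(\log f)$. With
$\lambda=(1-e^{-2t})^{-1}$ and $y=e^{-t}x$, differentiation of the Gaussian
kernel gives
\[
\nabla^{2}\log f_{t}(x)=e^{-2t}\lambda\,\{\lambda\,\mathrm{Cov}(\nu_{\lambda,y})-I\}.
\]
Therefore
\[
\int_{0}^{\infty}\mathrm{Lip}(v_{t})\dd t
\le C\epsilon\int_{0}^{\infty}\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\dd t=C\epsilon.
\]
The measures $f_{t}\dd\mathrm{N}(0,I)$ solve the continuity equation with
velocity $v_{t}$. As this velocity is bounded and has an integrable Lipschitz
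constant, they are the images of $\mu$ under its flow $S_{t}$
\citep[Sec.~8.1]{AGS}. The maps $S_{t}$ converge uniformly to a map
$S_{\infty}$, which sends $\mu$ to $\mathrm{N}(0,I)$. Gr\"onwall's inequality
gives $\mathrm{Lip}(S_{\infty}-\mathrm{id})\le e^{C\epsilon}-1$. For small
$\epsilon$, the contraction principle shows that $S_{\infty}$ is a bijection,
and we take $\Gamma$ to be its inverse. Finally, for general $b$, integration
by parts gives $\int(u+b+\nabla\Psi)\dd\mu=0$. With (\ref{eq:Psi}), this yields
the next result.

\begin{prop}\label{prop:map}
If (\ref{eq:R1}) and (\ref{eq:R2}) hold with $\epsilon$ below an absolute
constant, then $\mu$ is the law of $\Gamma(N)$ for a bijection $\Gamma$ of
$\R^{p}$ with $\mathrm{Lip}(\Gamma-\mathrm{id})\le C\epsilon$ and
$\|\E\Gamma(N)+b\|\le C\epsilon\rho$.
\end{prop}

\section{The posterior distribution}

\subsection{Assumptions}\label{sec:ass}

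Fix $K\ge1$ and $\gamma\in(0,1]$, and put $t_{0}=\X^{\top}\theta_{0}$. We make
the following assumptions about (\ref{eq:post}).

\begin{itemize}
\item[A1.] For every unit vector $v$, $\E\exp\{(v^{\top}\X)^{2}/K\}\le2$. Also,
$\Pr(\|\X\|^{2}<p/K)\le Ke^{-p/K}$, $\|\theta_{0}\|\le K$ and
$0\preceq P\preceq KpI$. The convex set $\T$ contains the ball of radius $1/K$
about $\theta_{0}$.

\item[A2.] $l(t,y)=l(0,y)+\int_{0}^{t}\dot{l}(z,y)\dd z$ for a measurable
$\dot{l}$ with $|\dot{l}|\le K$.

\item[A3.] The increment $\delta(z)=\dot{l}(t_{0}+z,Y)-\dot{l}(t_{0},Y)$
satisfies $\E\sup_{|z|\le s}\delta(z)^{2}\le Ks^{\gamma}$ for $s\le1$.

\item[A4.] There is a function $a(X)$ with $|a|\le K$ such that
\[
\E\sup_{|z|\le s}\big(\E[\delta(z)\mid X]-a(X)z\big)^{2}\le Ks^{2+\gamma}
\quad\text{for }s\le1,
\]
and $A=\E[a(X)\X\X^{\top}]\succeq I/K$.

\item[A5.] $G(\theta)=\E[\dot{l}(\X^{\top}\theta,Y)\X]$ vanishes at
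$\theta_{0}$, and for $\theta$ within distance $1/K$ of $\T$,
\[
(\theta-\theta_{0})^{\top}G(\theta)\ge K^{-1}
\min\{\|\theta-\theta_{0}\|^{2},\|\theta-\theta_{0}\|\}.
\]
\end{itemize}

We also assume one of two conditions on the sample size, in which $C_{*}$ is a
sufficiently large constant that depends only on $(K,\gamma)$.

\begin{itemize}
\item[N1.] Each $\dot{l}(\cdot,y)$ has total variation at most $M$, where
$M\ge1$, and $n\ge C_{*}p\{\log(eM)\}^{200/\gamma}$.
\item[N2.] $\T\subseteq\B(K)$ and $n\ge C_{*}p\{\log(en)\}^{200/\gamma}$.
\end{itemize}

From now on, $c$ and $C$ are positive constants that depend only on
$(K,\gamma)$, and not on $C_{*}$. \emph{With high probability} means with
probability at least $1-C/n$. We standardize by putting
\[
u=\sqrt{n}A^{1/2}(\theta-\theta_{0}),\qquad x_{i}=A^{-1/2}\X_{i},\qquad
e_{i}=\frac{x_{i}}{\|x_{i}\|},\qquad z_{i}=\frac{x_{i}^{\top}u}{\sqrt{n}}.
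\]
Let $\mathbb{U}$ be the image of $\T$, and write $t_{i}=\X_{i}^{\top}\theta_{0}$,
$a_{i}=a(X_{i})$ and $\xi_{i}=\dot{l}(t_{i},Y_{i})$. Note that
$cI\preceq A\preceq CI$ and $\X_{i}^{\top}\theta=t_{i}+z_{i}$.

We treat N1 and N2 together. Under N1, set
$\varphi_{i}(z)=\dot{l}(t_{i}+z,Y_{i})$. Under N2, let $\varphi_{i}(z)$ be the
average of $\dot{l}(t_{i}+\cdot,Y_{i})$ over $[z-n^{-3},z+n^{-3}]$ if
$|t_{i}+z|\le n$, and zero otherwise. In that case $\varphi_{i}$ has variation
at most $Cn^{4}$, and we give $M$ this value. In both cases, define
\[
q_{i}(z)=\varphi_{i}(z)-\xi_{i}-a_{i}\cl_{1}(z),\qquad
V(u)=\sum_{i}\int_{0}^{z_{i}}\varphi_{i}(z)\dd z+\tfrac{1}{2}\theta^{\top}P\theta.
\]
For $n^{-1/2}\le s\le1/2$, and for $u\in\mathbb{U}$ with $\|u\|\ge1$, we then
have
\begin{gather}
\E\sup_{|z|\le s}q_{i}(z)^{2}\le Cs^{\gamma},\qquad
\E\sup_{|z|\le s}\big(\E[q_{i}(z)\mid X_{i}]\big)^{2}\le Cs^{2+\gamma},
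\label{eq:q}\\
n\,\E[\varphi_{i}(z_{i})z_{i}]\ge c\|u\|\min\{\|u\|,\sqrt{n}\}.\label{eq:drift}
\end{gather}
Under N1, these follow directly from A3--A5. Under N2, the truncation at $n$
matters only on events of probability at most $2e^{-cn^{2}}$. Apart from it,
$q_{i}$ on $[-s,s]$ is a local average of its unsmoothed version, so A3 and A4
at $2s$ give (\ref{eq:q}). The averaging also replaces $G(\theta)$ by an
average of $G(\theta')$, where $\theta'$ differs from $\theta$ by at most
$n^{-3}$ in the intercept. Since $\|G\|\le C$, A5 at these points gives
(\ref{eq:drift}).

Let $\pi$ have density proportional to $e^{-V}$ on $\mathbb{U}$. Under N1, it
is the posterior law of $u$. Under N2, each loss has been altered by at most
$Kn^{-3}$, up to an additive constant, provided that
$K\max_{i}\|\X_{i}\|\le n$. This holds on the event (\ref{eq:norm}) below. So
in both cases
\begin{equation}
\text{the posterior density of $u$ is within a factor $e^{Cn^{-2}}$ of that of
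$\pi$.}\label{eq:ratio}
\end{equation}

Lastly, put
\[
\kappa=p/n,\qquad\Lambda=\log(eM/\kappa),\qquad
L=\varepsilon_{n}^{-1}=\kappa^{-\gamma/100},\qquad\rho=L^{2}\sqrt{p}.
\]
Then $\kappa\le L^{-100}$ and $e^{-p\Lambda}\le1/n$. By the choice of $C_{*}$,
the ratio $L/\Lambda^{2}$ exceeds any given constant $C$. We use these facts
without further comment.

\subsection{Uniform bounds}

By A1, $\E\exp\{c\sum_{i\in S}(v^{\top}x_{i})^{2}\}\le2^{|S|}$ for each unit
vector $v$ and each $S\subseteq[n]$. Also,
$\sum_{S}\kappa^{|S|}=(1+\kappa)^{n}\le e^{p}$. Markov's inequality and a union
bound over $S$ and over a $1/4$-net of the sphere show that, with high
probability,
\begin{equation}
\Big\|\sum_{i\in S}x_{i}x_{i}^{\top}\Big\|\le C\Lambda(p+|S|)\le L(p+|S|)
\quad\text{for all }S\subseteq[n].\label{eq:sub}
\end{equation}
For a unit vector $v$, the set $S=\{i:|x_{i}^{\top}v|>L\}$ then has
$L^{2}|S|\le L(p+|S|)$, so that
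\begin{equation}
|S|\le p,\qquad\Big\|\sum_{i\in S}x_{i}x_{i}^{\top}\Big\|\le2Lp.\label{eq:few}
\end{equation}
With high probability, we also have
\begin{equation}
p/L\le\|x_{i}\|^{2}\le2Lp\quad\text{for all }i.\label{eq:norm}
\end{equation}
The upper bound is a case of (\ref{eq:sub}). If $p\ge2K\log n$, then the lower
bound follows from A1 and a union bound. Otherwise $p\le C\Lambda$, and it
follows from $\|\X_{i}\|\ge1$. Bernstein's inequality on the same net gives,
with high probability,
\begin{equation}
\Big\|\frac{1}{n}\sum_{i}a_{i}x_{i}x_{i}^{\top}-I\Big\|\le C\sqrt{\kappa\Lambda},
\qquad\Big\|\sum_{i}x_{i}x_{i}^{\top}\Big\|\le Cn.\label{eq:gram}
\end{equation}

We next bound sums of the kind that appear in (\ref{eq:R2}). Let $\zeta_{i}$
stand either for $x_{i}$ or for $x_{i}x_{i}^{\top}/\|x_{i}\|$, so that
$\|\zeta_{i}\|_{F}=\|x_{i}\|$. If $\|h\|_{F}=1$, then
$\langle h,\zeta_{i}\rangle^{2}\le x_{i}^{\top}Hx_{i}$ for a matrix
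$H\succeq0$ of trace one, namely $hh^{\top}$ in the first case and $h^{\top}h$
in the second. Hence $\E\langle h,\zeta_{i}\rangle^{4}\le C$, and for all
$\alpha,\beta\in\R^{n}$,
\begin{equation}
\Big\|\sum_{i}\alpha_{i}\beta_{i}\zeta_{i}\Big\|_{F}
\le\|\beta\|\,\Big\|\sum_{i}\alpha_{i}^{2}x_{i}x_{i}^{\top}\Big\|^{1/2}.
\label{eq:cs}
\end{equation}

Let the functions $k_{i}=k(\cdot,Z_{i})$ have variation at most $CM$. Suppose
that $|k_{i}|\le J_{i}=J(Z_{i})\le C$ and $\E J_{i}^{2}\le\omega^{4}$, where
$\omega^{2}\ge\kappa$. Let $\phi:\R\to[-1,1]$ be non-random with variation at
most $2$, and put $\alpha_{i}(u,v)=k_{i}(z_{i})\phi(e_{i}^{\top}v)$.

Since $\Pr(J_{i}>\omega)\le\omega^{2}$, a Chernoff bound shows that, with high
probability, at most $2n\omega^{2}+p\Lambda$ indices have $J_{i}>\omega$. Then
(\ref{eq:sub}) gives
\[
\sigma^{2}:=\Big\|\sum_{i}J_{i}^{2}x_{i}x_{i}^{\top}\Big\|\le C\Lambda^{2}n\omega^{2}.
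\]
Condition on data for which this and (\ref{eq:gram}) hold, and let the
$\beta_{i}$ be independent random signs. For fixed $(u,v)$, the variable
$\|\sum_{i}\beta_{i}\alpha_{i}\zeta_{i}\|_{F}$ has second moment at most
$p\sigma^{2}$. It is a convex function of $\beta$, and is $\sigma$-Lipschitz by
(\ref{eq:cs}). By Talagrand's inequality \citep[Thm.~4.7]{LT}, it exceeds
$\sigma(2\sqrt{p}+t)$ with probability at most $4e^{-t^{2}/8}$.

For each of $k_{i}$ and $\phi$, the line splits into at most $CM/\kappa$
intervals on which the function oscillates by at most $\kappa$. An arrangement
of $m\ge p$ hyperplanes in $\R^{p}$ has at most $(2em/p)^{p}$ faces of all
dimensions. So the pairs $(u,v)$ fall into at most $e^{Cp\Lambda}$ classes,
within each of which every $\alpha_{i}$ varies by at most $C\kappa$. By
(\ref{eq:gram}) and (\ref{eq:cs}), the signed sum varies by at most
$Cp\le C\omega\sqrt{np}$ within a class. A union bound with
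$t=C\sqrt{p\Lambda}$ therefore bounds its supremum by
$C\Lambda^{2}\omega\sqrt{np}$, with high probability.

Each scalar sum $\sum_{i}\alpha_{i}\langle h,\zeta_{i}\rangle$ has variance at
most $Cn(\E J_{i}^{4})^{1/2}\le Cn\omega^{2}$. When $t^{2}$ is at least eight
times this bound, symmetrization \citep[Lem.~2.3.7]{VW} shows that the
probability that the centered supremum exceeds $t$ is at most four times the
probability that the signed supremum exceeds $t/4$. This proves the following
bound.

\begin{prop}\label{prop:emp}
For $k_{i}$, $\phi$ and $\omega$ as above, with high probability,
\[
\sup_{u,v\in\R^{p}}\Big\|\sum_{i}\big\{\alpha_{i}(u,v)\zeta_{i}
-\E[\alpha_{i}(u,v)\zeta_{i}]\big\}\Big\|_{F}\le C\Lambda^{2}\omega\sqrt{np}.
\]
\end{prop}

We use this proposition five times. Henceforth we work on the intersection of
the resulting events with (\ref{eq:sub})--(\ref{eq:gram}).

\subsection{Existence and consistency}

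Apply Proposition \ref{prop:emp} with $k_{i}=\varphi_{i}$, $\phi=1$,
$\zeta_{i}=x_{i}$ and $\omega=\sqrt{K}$. The prior satisfies
$(\theta-\theta_{0})^{\top}P\theta\ge-Cp\|\theta-\theta_{0}\|$. By
(\ref{eq:drift}), for each unit vector $v$ and almost every $r\ge\rho$ with
$rv\in\mathbb{U}$,
\[
\frac{\mathrm{d}}{\mathrm{d}r}V(rv)-\frac{p-1}{r}
\ge c\min\{r,\sqrt{n}\}-C\Lambda^{2}\sqrt{p}\ge c\rho.
\]
The radial density $j(r)=r^{p-1}e^{-V(rv)}$ thus satisfies $j'\le-c\rho j$,
from $r=\rho$ until the ray leaves $\mathbb{U}$. So $j$ is integrable, and
$j(r+\rho)\le e^{-c\rho^{2}}j(r)$ for $r\ge\rho$. Moreover, if $g\ge0$ is
bounded and Lipschitz on the ray and vanishes for $r\le\rho$, then
$c\rho\int gj\le-\int gj'\le\int|g'|j$. Integration over $v$ gives the next
statement.

\begin{prop}\label{prop:tail}
Under A1--A5 and either N1 or N2, with high probability, the posterior is
proper and $\pi(\|u\|>2\rho)\le e^{-c\rho^{2}}\le n^{-2}$. Furthermore,
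\begin{equation}
c\rho\int|g|\dd\pi\le\int\|\nabla g\|\dd\pi\label{eq:out}
\end{equation}
for every bounded Lipschitz $g$ that vanishes on $\B(\rho)$.
\end{prop}

\subsection{Asymptotic normality}

Let $b_{0}=n^{-1/2}\sum_{i}\xi_{i}x_{i}$ and
$b=b_{0}+n^{-1/2}A^{-1/2}P\theta_{0}$. Since $G(\theta_{0})=0$, Proposition
\ref{prop:emp} with $k_{i}\equiv\xi_{i}$ gives $\|b\|\le L\sqrt{p}$. Up to an
additive constant,
\[
V(u)=b^{\top}u+\tfrac{1}{2}\|u\|^{2}+Q(u)+R(u),
\]
where
\[
R(u)=\sum_{i}\int_{0}^{z_{i}}q_{i},\qquad
Q(u)=\sum_{i}a_{i}\int_{0}^{z_{i}}\cl_{1}
+\frac{u^{\top}A^{-1/2}PA^{-1/2}u}{2n}-\frac{\|u\|^{2}}{2}.
\]
Thus $R$ is a sum of ridge functions with
$r_{i}'=\|x_{i}\|q_{i}(z_{i})/\sqrt{n}$. We verify (\ref{eq:R1}) and
(\ref{eq:R2}) with
\[
\tau=L^{3/2}/\sqrt{p},\qquad B=2L^{2},\qquad\epsilon=L^{-4}.
\]
Put $s=5L^{3}\sqrt{\kappa}$, so that $n^{-1/2}\le s\le1/2$ and
$s^{\gamma}\le5L^{-47}$. For $u\in\B(5\rho)$, the inequality $|z_{i}|>s$
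implies $|x_{i}^{\top}u|>L\|u\|$. So the set $S_{u}=\{i:|z_{i}|>s\}$ satisfies
(\ref{eq:few}).

By (\ref{eq:norm}), $|e_{i}^{\top}v|>\tau$ implies $|x_{i}^{\top}v|>L$. The
first condition of (\ref{eq:R1}) then follows from (\ref{eq:few}) and
(\ref{eq:norm}). The second holds because
$|r_{i}'|\le3K\sqrt{2L\kappa}$. For the third, we use (\ref{eq:gram}) and note
that $\cl_{1}'(z_{i})=1$ outside $S_{u}$. This gives
$\|\nabla^{2}Q\|\le C\sqrt{\kappa\Lambda}+CL\kappa\le\epsilon$.

For $m=0,1,2$, the three sums in (\ref{eq:R2}) equal
$(2\tau)^{m}n^{-1/2}\Sigma_{m}$, where
\[
\Sigma_{m}=\sum_{i}q_{i}(z_{i})\phi_{m}(e_{i}^{\top}v)\zeta_{i},\qquad
\phi_{m}=\Big(\frac{\cl_{2\tau}}{2\tau}\Big)^{m}.
\]
Here $\zeta_{i}=x_{i}$ for $m=0,2$, and $\zeta_{i}=x_{i}x_{i}^{\top}/\|x_{i}\|$
for $m=1$. We split $\Sigma_{m}$ into three parts.

First, by (\ref{eq:few}) and (\ref{eq:cs}), the indices in $S_{u}$ contribute
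at most $C\sqrt{L}\,p\le CL^{-49}\sqrt{np}$ in norm. The other indices give the
same sum with $q_{i}$ replaced by $k_{i}=q_{i}\mathbf{1}_{[-s,s]}$.

Second, consider the expectation of this last sum. Pair it with an $h$ of unit
norm, condition on $X_{i}$, and apply the Cauchy--Schwarz inequality and
(\ref{eq:q}). Its norm is at most $Cns^{1+\gamma/2}\le CL^{-20}\sqrt{np}$.

Third, (\ref{eq:q}) gives $\E\sup_{z}k_{i}(z)^{2}\le L^{-44}$. Proposition
\ref{prop:emp} with $\omega=L^{-11}$ bounds the centered sum by
$C\Lambda^{2}L^{-11}\sqrt{np}$.

Altogether, $\|\Sigma_{m}\|_{F}\le L^{-10}\sqrt{np}$. The three norms in
(\ref{eq:R2}) are therefore at most $L^{-12}\rho$, $2L^{-8}$ and $4L^{-5}/\rho$,
as required.

Proposition \ref{prop:map} now applies to $\mu$. It gives
$\mathrm{Lip}(\Gamma-\mathrm{id})\le CL^{-4}$ and
\[
\|\E\Gamma(N)+b_{0}\|\le CL^{-2}\sqrt{p}+C\sqrt{\kappa p}\le L^{-1}\sqrt{p}.
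\]
The densities of $\mu$ and $\pi$ are proportional on
$\B(3\rho)\subseteq\mathbb{U}$. Outside $\B(\rho)$, the potential of $\mu$ has
radial derivative at least $\rho-\|b\|-C\epsilon\rho\ge\rho/2$. The argument
for Proposition \ref{prop:tail} thus also gives $\mu(\|u\|>2\rho)\le n^{-2}$.
Hence $\mu$ and $\pi$ are within $2n^{-2}$ in total variation. In view of
(\ref{eq:ratio}), we arrive at the main result.

\begin{thm}\label{thm:main}
Assume A1--A5 and either N1 or N2, and let $\varepsilon_{n}=(p/n)^{\gamma/100}$.
With probability at least $1-C/n$, the posterior is proper and there is a
data-dependent bijection $\Gamma$ of $\R^{p}$ such that
\[
\|\Gamma(u)-\Gamma(u')-(u-u')\|\le\varepsilon_{n}\|u-u'\|
\quad\text{for all }u,u'\in\R^{p},
\]
and such that the posterior law of $\sqrt{n}A^{1/2}(\theta-\theta_{0})$ is
within total variation $1/n$ of the law of $\Gamma(N)$, where
$N\sim\mathrm{N}(0,I_{p})$. The mean $\bar{u}$ of $\Gamma(N)$, given the data,
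satisfies
\[
\Big\|\bar{u}+\frac{1}{\sqrt{n}}\sum_{i=1}^{n}
\dot{l}(\X_{i}^{\top}\theta_{0},Y_{i})A^{-1/2}\X_{i}\Big\|
\le\varepsilon_{n}\sqrt{p}.
\]
\end{thm}

For a unit vector $v$, the Gaussian Poincar\'e inequality shows that
$v^{\top}\{\Gamma(N)-\bar{u}-N\}$ has second moment at most
$\varepsilon_{n}^{2}$. Let $\Phi$ be the standard normal distribution function.
By Chebyshev's inequality, on the event of Theorem \ref{thm:main},
\begin{equation}
\sup_{\|v\|=1}\ \sup_{t\in\R}\big|\Pi\{v^{\top}(u-\bar{u})\le t\}-\Phi(t)\big|
\le C\varepsilon_{n}^{2/3}.\label{eq:marg}
\end{equation}
Thus the posteriors of all linear functionals are simultaneously close to
normal.

\section{Computation}

\subsection{Isoperimetry}

Closeness in total variation does not exclude remote traps for a Markov chain.
We exclude them by joining Proposition \ref{prop:map} to (\ref{eq:out}), in the
spirit of \citet{BBCG}.

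Let $\vartheta$ be zero on $\B(\rho)$, equal to a right angle outside
$\B(2\rho)$, and linear in $\|u\|$ in between. For a bounded Lipschitz $f$, put
$f_{1}=f\cos\vartheta$ and $f_{2}=f\sin\vartheta$. By subtracting a constant
from $f$, we may suppose that $\int f_{1}\dd\pi=0$.

The standard normal law satisfies $\mathrm{Var}\,g\le\E\|\nabla g\|^{2}$ and
$\E|g-\E g|\le\frac{3}{2}\E\|\nabla g\|$. These pass to $\mu$ through the
$(1+C\epsilon)$-Lipschitz map $\Gamma$. Since $\mu$ and $\pi$ are proportional
on the support of $f_{1}$, we obtain, for $k=1$,
\[
\int f_{k}^{2}\dd\pi\le(1+C\epsilon)\int\|\nabla f_{k}\|^{2}\dd\pi,\qquad
\int|f_{k}|\dd\pi\le2\int\|\nabla f_{k}\|\dd\pi.
\]
Both also hold for $k=2$, by (\ref{eq:out}) applied to $f_{2}^{2}$ and to
$f_{2}$, because $\rho$ is large. Now
\[
\|\nabla f_{1}\|^{2}+\|\nabla f_{2}\|^{2}
=\|\nabla f\|^{2}+f^{2}\|\nabla\vartheta\|^{2},\qquad
\|\nabla\vartheta\|\le2/\rho\le2L^{-2}.
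\]
Summing over $k$ and absorbing the terms in $\nabla\vartheta$ gives
\[
\int f^{2}\dd\pi\le(1+CL^{-4})\int\|\nabla f\|^{2}\dd\pi,\qquad
\int|f|\dd\pi\le5\int\|\nabla f\|\dd\pi.
\]
By (\ref{eq:ratio}), passing from $\pi$ to the posterior costs a factor of at
most $e^{Cn^{-2}}$. In the original coordinates, the result reads as follows.

\begin{thm}\label{thm:iso}
Assume A1--A5 and either N1 or N2. With probability at least $1-C/n$, every
bounded Lipschitz $f$ satisfies
\[
\mathrm{Var}_{\Pi}(f)\le\frac{1+\varepsilon_{n}}{n}
\int\nabla f^{\top}A^{-1}\nabla f\dd\Pi,\qquad
\min_{t\in\R}\int|f-t|\dd\Pi\le\frac{C}{\sqrt{n}}\int\|\nabla f\|\dd\Pi.
\]
\end{thm}

Truncated linear functions and (\ref{eq:marg}) show that the leading constant
of the first inequality cannot be lowered as $p/n\to0$.

\subsection{The Metropolis algorithm}

Let $\T=\R^{p}$, or let $\T=\B(r)$ with $1\le r\le K$. Consider the Metropolis
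chain for $\Pi$ with increments $h\sim\mathrm{N}(0,\eta^{2}I)$, where
$\eta=1/(n\sqrt{p})$. We follow the usual conductance argument; compare
\citet{ALPW}.

With probability at least $0.99$, we have $\|h\|\le10/n$. The summed loss then
changes by at most $C$, by (\ref{eq:gram}). If $\T=\R^{p}$, the prior term
increases by at most $C$ whenever, in addition, $h^{\top}P\theta\le0$. If
$\T=\B(r)$, the prior term changes by at most $C$, and the proposal remains in
$\T$ if $\|\theta\|\le1/2$ or if $\theta^{\top}h\le-100\|\theta\|/n^{2}$. The
last event has probability at least $1/3$. So the acceptance probability is at
least some $c_{0}=c_{0}(K,\gamma)>0$ at every state.

Take two states within distance $c_{0}\eta$. Their proposals can be coupled to
agree with probability at least $1-c_{0}/2$. With a common uniform variable, a
shared proposal that is accepted from the state of higher density is also
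accepted from the other. The two transition laws are thus within total
variation $1-c_{0}/2$.

For a measurable $E\subseteq\T$, let $E_{1}\subseteq E$ and
$E_{2}\subseteq\T\setminus E$ consist of the states from which the chain
changes side with probability less than $c_{0}/4$. Let $E_{3}$ be the rest of
$\T$. The sets $E_{1}$ and $E_{2}$ are at least $c_{0}\eta$ apart. The second
inequality of Theorem \ref{thm:iso}, applied to
$\min\{1,\mathrm{dist}(\cdot,E_{1})/(c_{0}\eta)\}$, gives
$\Pi(E_{3})\ge c\eta\sqrt{n}\min\{\Pi(E_{1}),\Pi(E_{2})\}$. Since
$\eta\sqrt{n}\le1$, it follows that
\[
\Pi(E_{3})\ge c\eta\sqrt{n}\min\{\Pi(E),1-\Pi(E)\}.
\]
The stationary flow out of $E$ is at least $c_{0}\Pi(E_{3})/8$, so the
conductance is at least $c\eta\sqrt{n}$. The spectral gap is at least half the
squared conductance \citep{LS}. Hence the lazy chain, which holds with
probability $1/2$, has absolute spectral gap at least $c/(np)$.

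By Proposition \ref{prop:tail}, at least half of the mass of $\Pi$ lies within
distance one of $\theta_{0}$. The exponent in (\ref{eq:post}) oscillates by at
most $Cn$ on $\B(K+1)$. So the uniform law on $\B(1)$ has density at most
$e^{Cn}$ with respect to $\Pi$, and we obtain the following guarantee.

\begin{thm}\label{thm:rwm}
Assume A1--A5 and either N1 or N2, with $\T=\R^{p}$ or $\T=\B(r)$,
$1\le r\le K$. With probability at least $1-C/n$, the lazy Metropolis chain
above has spectral gap at least $c/(np)$. Started uniformly on $\B(1)$, it is
within total variation $e^{-t}$ of $\Pi$ after $Cnp(n+t)$ steps, for every
$t>0$.
\end{thm}

\section{Applications}

\subsection{The support vector machine model}

Suppose that the data follow (\ref{eq:model}) with parameter $\theta_{0}$. Let
$l$ be the negative log-likelihood and let $\T=\R^{p}$. In addition to A1,
assume that
\begin{equation}
\E[\X\X^{\top}]\succeq I/K,\qquad
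\Pr\big(\big||t_{0}|-1\big|\le s\big)\le Ks^{\gamma}\quad\text{for }s\le1.
\label{eq:margin}
\end{equation}
For example, independent standardized sub-Gaussian covariates satisfy all of
the conditions on $X$, with $\gamma=1$, if $t_{0}$ has a bounded density.

The log-odds are $\psi(t)=t+\cl_{1}(t)$. With $F=1/(1+e^{-\psi})$ and
$\dot{\psi}=1+\mathbf{1}_{[-1,1]}$, we have
\[
\dot{l}(t,y)=\dot{\psi}(t)\big(F(t)-\mathbf{1}\{y=1\}\big).
\]
So A2 holds, and we may take $M=4$. Let
$\Omega_{s}=\sup_{|z|\le s}|\dot{\psi}(t_{0}+z)-\dot{\psi}(t_{0})|$, for which
(\ref{eq:margin}) gives $\E\Omega_{s}^{2}\le Ks^{\gamma}$. For $|z|\le s$, we
have $|\delta(z)|\le\Omega_{s}+Cs$ and
\[
\E[\delta(z)\mid X]=\dot{\psi}(t_{0}+z)\{F(t_{0}+z)-F(t_{0})\}
=a(X)z+O(s\Omega_{s}+s^{2}),
\]
where $a(X)=\dot{\psi}(t_{0})^{2}F(t_{0})\{1-F(t_{0})\}$. This gives A3 and the
first part of A4, and $A$ is the Fisher information.

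For each unit vector $v$, the Paley--Zygmund inequality and A1 show that the
event $\{|v^{\top}\X|\ge c,\ |t_{0}|\le C\}$ has probability at least $c$. On
it, $a(X)\ge c$, and the non-negative variable
\[
\dot{\psi}(t_{0}+rv^{\top}\X)\{F(t_{0}+rv^{\top}\X)-F(t_{0})\}\,v^{\top}\X
\]
is at least $c\min\{r,1\}$, for each $r>0$. Its expectation is
$v^{\top}G(\theta_{0}+rv)$. Hence A4 and A5 hold, with a larger $K$.

We turn to coverage. Let $U_{j}=\Pi(\theta_{j}\le\theta_{0j})$. The
equal-tailed credible interval $I_{j}$ of level $1-\alpha$ contains
$\theta_{0j}$ exactly when $\alpha/2\le U_{j}\le1-\alpha/2$. On the event that
$\Pi$ is improper, define these objects arbitrarily. Let $v_{j}$ be the $j$th
column of $A^{-1/2}$, scaled to unit length, so that
$\|\sum_{j}v_{j}v_{j}^{\top}\|\le C$. By (\ref{eq:marg}), with high
probability,
\[
|U_{j}-\Phi(v_{j}^{\top}b_{0})|\le C\varepsilon_{n}^{2/3}
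+|v_{j}^{\top}(\bar{u}+b_{0})|\quad\text{for all }j.
\]
Since $\|\bar{u}+b_{0}\|\le\varepsilon_{n}\sqrt{p}$ on the same event, the
numbers $\Delta_{j}=\E|U_{j}-\Phi(v_{j}^{\top}b_{0})|$ have average at most
$C\varepsilon_{n}^{2/3}$. Also, $\E[\xi_{i}^{2}\mid X_{i}]=a_{i}$, so $b_{0}$
has covariance $I$. By the Berry--Esseen theorem and Markov's inequality, the
distribution function of $U_{j}$ is within $2\sqrt{\Delta_{j}}+C/\sqrt{n}$ of
the uniform one. Averaging over $j$ completes the proof of our last result.

\begin{thm}\label{thm:svm}
Let the data follow (\ref{eq:model}), let $\T=\R^{p}$, and assume A1 and
(\ref{eq:margin}). There is a constant $C=C(K,\gamma)$ such that, if
$n\ge Cp$, then the conclusions of Theorems \ref{thm:main}--\ref{thm:rwm} hold
with $A$ equal to the Fisher information. Moreover, for every
$\alpha\in(0,1)$,
\[
\frac{1}{p}\sum_{j=1}^{p}\big|\Pr(\theta_{0j}\in I_{j})-(1-\alpha)\big|
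\le C(p/n)^{\gamma/300}.
\]
\end{thm}

\subsection{Censored quantile regression}

The loss of \citet{Po} was a leading example for \citet{CH}. Let
$Y=[t_{0}+E]_{+}$, where $E$ is independent of $X$, has $q$th quantile zero,
and has a bounded Lipschitz density $f_{E}$ with $f_{E}(0)>0$. The loss is the
check function of level $q$ evaluated at $y-[t]_{+}$. It is not convex, its
derivative has variation at most $2$, and
\[
\dot{l}(t_{0}+z,Y)=\mathbf{1}\{t_{0}+z>0\}\big(\mathbf{1}\{E<z\}-q\big).
\]
Assume A1 and $\Pr(|t_{0}|\le s)\le Ks^{\gamma}$. Assume also the usual
identification condition that
$\E[\mathbf{1}\{\X^{\top}\theta>0\}\X\X^{\top}]\succeq I/K$ for $\theta$ within
distance $1/K$ of $\T$.

For $|z|\le s$, the increment $\delta(z)$ vanishes unless $|t_{0}|\le s$ or
$|E|\le s$, which gives A3. Its conditional mean is
$\mathbf{1}\{t_{0}+z>0\}\int_{0}^{z}f_{E}$, which gives A4 with
$a(X)=f_{E}(0)\mathbf{1}\{t_{0}>0\}$. The identification condition and the
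Paley--Zygmund inequality give $\Pr(\X^{\top}\theta>0,\ |v^{\top}\X|\ge c)\ge c$,
and A5 follows as before. Theorems \ref{thm:main} and \ref{thm:iso} therefore
hold for $n\ge Cp$, with constants that also depend on $f_{E}$. So does Theorem
\ref{thm:rwm}, if $\T=\B(r)$ with $1\le r\le K$.

\section{Concluding remarks}

\begin{rem}
The law of $\Gamma(N)$ inherits the logarithmic Sobolev and Gaussian
isoperimetric inequalities, with constants that change by a factor of
$1+O(\varepsilon_{n})$. The total variation error in Theorem \ref{thm:main}
cannot be removed altogether. With a flat prior, the posterior under
(\ref{eq:model}) has exponential tails, whereas Lipschitz images of a normal
vector are sub-Gaussian.
\end{rem}

\begin{rem}
We have not optimized the exponent $\gamma/100$ or the polynomial in Theorem
\ref{thm:rwm}. Within their smaller range of dimensions, and from a warm start,
\citet{BC} and \citet{TY} obtain smaller step counts.
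\end{rem}

\begin{rem}
Theorem \ref{thm:svm} controls coverage on average over the coefficients, and
does not assert it for each one. It also uses the correctness of
(\ref{eq:model}), since under misspecification the conditional mean of the
score may jump at $\pm1$, and A4 may then fail. Finite-dimensional feature maps
are covered when the features satisfy A1 and (\ref{eq:margin}). The
infinite-dimensional kernel model mentioned by \citet{NF} is not treated here.
\end{rem}

\end{document}
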